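\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\gk}{\gamma_{\mathrm{kn}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rad}{rad}

\title{The Optimal Pointwise Gain in Minimax Adaptive Estimation with $m$ Outputs Is Determined by Groups of $m+1$ Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

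\begin{abstract}
For a linear system with $m$ outputs whose model lies in a given set, we determine the smallest gain from disturbances to pointwise prediction error that can be guaranteed before any measurement is taken. It is the supremum of a Kalman filter quantity over weighted groups of $m+1$ models. Smaller groups determine it up to a sharp factor, which is below $\sqrt2$ already for pairs. For finite model sets with rational data, a prescribed gain can be tested in time polynomial in the horizon and the data size when $m$ is fixed, whereas the general problem is coNP-hard. For finite sets with one output, zero input and zero nominal initial state, we give the limiting gain in closed form and bound the cost of not knowing the model.
\end{abstract}

\section{INTRODUCTION}
\subsection{Problem Statement}
We study one-step prediction for the system
\begin{equation}\label{eq:dyn}
\begin{aligned}
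x_{t+1}&=F_ix_t+G_iu_t+w_t,\\
y_t&=H_ix_t+v_t,\qquad 0\le t\le N-1,
\end{aligned}
\end{equation}
with state $x_t\in\R^n$ and measurement $y_t\in\R^m$. The index $i$ is unknown and belongs to a nonempty set $\I$. The input sequence $u$, a nominal initial state $\hat x_0$ and positive definite weights $P_0,Q,R$ are given.

An \emph{explanation} of a record $\y=(y_0,\dots,y_{N-1})$ is an index $i$ together with states and disturbances that satisfy \eqref{eq:dyn}. Its \emph{output} is $z=H_ix_N$ and its \emph{energy} is
\[
D=|x_0-\hat x_0|^2_{P_0^{-1}}+\sum_{t=0}^{N-1}\left(|w_t|^2_{Q^{-1}}+|v_t|^2_{R^{-1}}\right).
\]
An estimator $\y\mapsto\hat y_N$, linear or not, has gain at most $\gamma$ if $|\hat y_N-z|^2\le\gamma^2D$ for every record and every explanation of it. Put
\[
J_N(\y,\hat y_N)=\sup\left\{|\hat y_N-z|^2-\gamma^2D\right\},\qquad
J_N^\star(\y)=\inf_{\hat y_N}J_N(\y,\hat y_N),
\]
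where the supremum runs over the explanations of $\y$. The infimum is attained, because $J_N$ is lower semicontinuous and coercive in $\hat y_N$. An estimator with gain at most $\gamma$ therefore exists exactly when
\begin{equation}\label{eq:problem}
\sup_{\y}J_N^\star(\y)\le0 .
\end{equation}
Our aim is to find the \emph{optimal gain} $\bar\gamma_N\in[0,\infty]$, the infimum of the numbers $\gamma>0$ that satisfy \eqref{eq:problem}.

\subsection{Background}
For a set of $K$ models, the main theorem of Kjellqvist and Rantzer \cite{KR} evaluates $J_N(\y,\hat y_N)$ with $K$ Kalman filters. This yields the minimax estimate and certifies a gain for the record at hand. It does not say which gain will be available on the next record. Finding necessary and sufficient conditions for \eqref{eq:problem} is stated as an open problem in \cite{KR}.

The closest later work is by Kjellqvist \cite{K23}, who treats state prediction without inputs. He derives upper and lower bounds on the optimal gain from backward Riccati recursions for pairs of models, and reports examples where neither bound is tight. His appendix also contains an exact test, obtained by weighting the models. It searches over the simplex of all $K$ weights, with a $\gamma$-dependent recursion of order $nK$ at every point, and he describes it as intractable for model sets of moderate size. We borrow the idea of weighting from there.

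Several other ideas used below have a history outside control. Reduction to pairs is known for the estimation of a scalar linear functional on a union of convex sets \cite{CL,JN}, and \cite{JN} combines pairwise estimates by a max--min rule. The geometric constant in Theorem~\ref{thm:groups} goes back to Jung's theorem. It appears in \cite{Gr} for pairs of balls with unequal radii, and in \cite{He,BK} for larger groups with equal radii. The constant in Lemma~\ref{lem:mahler} is the one in Boyd's inequality for factors of a polynomial \cite{Bo}.

\subsection{Contribution}
We turn the record-by-record certificate of \cite{KR} into an exact condition that can be checked in advance, and we determine how hard it is to check.
\begin{enumerate}
\item For any model set, finite or infinite, and any given input, \eqref{eq:problem} is equivalent to an inequality on groups of $m+1$ models. The inequality involves one forward Kalman filter, which does not depend on $\gamma$. Groups of $k$ models, $2\le k\le m+1$, determine $\bar\gamma_N$ up to the sharp factor $\sqrt{km/((k-1)(m+1))}$.
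\item For a finite set with rational data, let $L$ be the bit length of the data plus $N$. Then \eqref{eq:problem} is decidable in time $L^{O(m)}$, so no exponential dependence on the number of models is needed when $m$ is fixed. The general problem is coNP-hard, and the exponent $O(m)$ is optimal under the exponential time hypothesis. Any fixed relative accuracy can be reached in polynomial time.
\item For a finite set with $u=0$ and $\hat x_0=0$, the gain $\bar\gamma_N$ has a finite limit, which we give in closed form for $m=1$. If also $m=1$ and no model has eigenvalues outside the closed unit disc, then not knowing the model multiplies the limiting gain by $\Theta(\kappa^n)$ in the worst case, where $\kappa=3.2099\ldots$.
\end{enumerate}

\subsection{Outline}
Section~\ref{sec:notation} fixes notation. Section~\ref{sec:gain} characterizes the optimal gain, and Section~\ref{sec:complexity} deals with its computation. Long horizons are the subject of Section~\ref{sec:stationary}. In Section~\ref{sec:example} we solve the example of \cite{KR} exactly, and Section~\ref{sec:conclusions} concludes. Four lemmata are proved in the Appendix.

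\section{NOTATION}\label{sec:notation}
We write $|x|_A^2=x^\top Ax$, and $\otimes$ is the Kronecker product. The operators $\diag$ and $\col$ form block-diagonal matrices and block columns. The set $\Theta_k$ consists of the vectors in $\R^k$ with positive entries that sum to one. For nonnegative weights $\theta_j$ that sum to one,
\[
\Var_\theta(z)=\min_c\sum_j\theta_j|c-z_j|^2=\sum_j\theta_j|z_j|^2-\Big|\sum_j\theta_jz_j\Big|^2 .
\]
Balls are closed, and $\rad$ is the radius of the smallest ball containing a set. In ratios, $0/0=0$ and $a/0=\infty$ for $a>0$. The mean of a function over the unit circle $|\zeta|=1$ is $\langle f\rangle$. For a monic polynomial $a$, we let $\M(a)=\exp\langle\log|a|\rangle$. By Jensen's formula, this is the product of the moduli of the zeros of $a$ outside the unit circle.

\section{THE OPTIMAL GAIN}\label{sec:gain}
We use the least-squares property of the Kalman filter, see \cite[Lemma~4]{KR}. For a single model $(F,G,H)$, the least energy of an explanation of $\y$ that ends in the state $x$ is
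\begin{equation}\label{eq:ls}
|x-\breve x_N|^2_{P_N^{-1}}+c_N ,
\end{equation}
where $\breve x_0=\hat x_0$, $c_0=0$ and, with $\tilde R_t=R+HP_tH^\top$,
\begin{equation}\label{eq:kalman}
\begin{aligned}
P_{t+1}&=Q+F(P_t-P_tH^\top\tilde R_t^{-1}HP_t)F^\top,\\
\breve x_{t+1}&=F\breve x_t+Gu_t+FP_tH^\top\tilde R_t^{-1}(y_t-H\breve x_t),\\
c_{t+1}&=c_t+|y_t-H\breve x_t|^2_{\tilde R_t^{-1}} .
\end{aligned}
\end{equation}

A \emph{group} of size $k\ge2$ is a tuple $\bi=(i_1,\dots,i_k)\in\I^k$, with repetitions allowed. Given $\theta\in\Theta_k$, let $U\in\R^{(k-1)\times k}$ have orthonormal rows that are orthogonal to $(\sqrt{\theta_1},\dots,\sqrt{\theta_k})$. The \emph{composite system} of $(\bi,\theta)$ has the matrices and weights
\begin{equation}\label{eq:composite}
\begin{gathered}
\bF=\diag(F_{i_j}),\qquad \bG=\col(\sqrt{\theta_j}\,G_{i_j}),\qquad \bH=(U\otimes I_m)\diag(H_{i_j}),\\
\bP_0=I_k\otimes P_0,\qquad \bQ=I_k\otimes Q,\qquad \bR=I_{k-1}\otimes R,
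\end{gathered}
\end{equation}
and the nominal initial state $\hat\xi_0=\col(\sqrt{\theta_j}\,\hat x_0)$. Run \eqref{eq:kalman} for this system with the input $u$ and with \emph{all measurements equal to zero}. Call the results $\bP_N$, $\breve\xi_N$ and $\mathbf c_N$, and set
\begin{equation}\label{eq:lambda}
\lambda_N(\bi,\theta)=\lambda_{\max}\left(\bH\bP_N\bH^\top+\frac{(\bH\breve\xi_N)(\bH\breve\xi_N)^\top}{\mathbf c_N}\right).
\end{equation}
If $\mathbf c_N=0$, the second term is omitted when $\bH\breve\xi_N=0$, and $\lambda_N=\infty$ otherwise. In particular, the second term is absent when $u=0$ and $\hat x_0=0$. Finally, let
\[
\gamma_N^{(k)}=\sup_{\bi\in\I^k,\ \theta\in\Theta_k}\sqrt{\lambda_N(\bi,\theta)} .
\]

\begin{theorem}\label{thm:main}
Let the model set be finite or infinite, and let $u$, $\hat x_0$ and $\gamma>0$ be arbitrary. Then \eqref{eq:problem} holds if and only if
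\[
\lambda_N(\bi,\theta)\le\gamma^2\qquad\text{for all }\bi\in\I^{m+1}\text{ and }\theta\in\Theta_{m+1}.
\]
In particular, $\bar\gamma_N=\gamma_N^{(m+1)}$.
\end{theorem}

\begin{proof}
Take $k$ explanations of one record, with outputs $z_j$ and energies $D_j$. Let $\rho$ be the smallest $\gamma\ge0$ for which the balls with centers $z_j$ and radii $\gamma\sqrt{D_j}$ have a common point, with $\rho=\infty$ if there is none. We first show that
\begin{equation}\label{eq:geom}
\gamma_N^{(k)}=\sup\rho ,
\end{equation}
where the supremum is over all records and all $k$-tuples of explanations.

Lemma~\ref{lem:balls}(a) gives $\rho^2=\sup_\theta\Var_\theta(z)/\sum_j\theta_jD_j$. Fix $\theta$ and the group $\bi$ of the models involved. The explanations are then parametrized by $k$ free state trajectories $x^j$ and a free record $\y$. Put $\xi_t=\col(\sqrt{\theta_j}\,x_t^j)$. The matrix $U^\top U$ is the orthogonal projection onto the complement of $(\sqrt{\theta_j})_j$, so
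\[
\Var_\theta(z)=|\bH\xi_N|^2,\qquad
\min_{y_t}\sum_j\theta_j|y_t-H_{i_j}x_t^j|^2_{R^{-1}}=|\bH\xi_t|^2_{\bR^{-1}} .
\]
Consequently,
\[
\min_\y\sum_j\theta_jD_j=|\xi_0-\hat\xi_0|^2_{\bP_0^{-1}}
+\sum_{t=0}^{N-1}\left(|\xi_{t+1}-\bF\xi_t-\bG u_t|^2_{\bQ^{-1}}+|\bH\xi_t|^2_{\bR^{-1}}\right).
\]
This is the energy with which the trajectory $\xi$ explains the zero record of the composite system. Minimize it over $\xi_0,\dots,\xi_{N-1}$ by \eqref{eq:ls}, and write $\xi_N=\breve\xi_N+\bP_N^{1/2}\eta$. We obtain
\begin{equation}\label{eq:ratio}
\sup\frac{\Var_\theta(z)}{\sum_j\theta_jD_j}
=\sup_\eta\frac{|\bH\breve\xi_N+\bH\bP_N^{1/2}\eta|^2}{\mathbf c_N+|\eta|^2}
=\lambda_N(\bi,\theta).
\end{equation}
The last equality is immediate when $\mathbf c_N=0$. When $\mathbf c_N>0$, the multiples of the vectors $(\sqrt{\mathbf c_N},\eta)$ are dense, so the middle expression is the squared norm of the matrix $[\,\bH\breve\xi_N/\sqrt{\mathbf c_N}\ \ \bH\bP_N^{1/2}\,]$. Taking the supremum over $\bi$ and $\theta$ proves \eqref{eq:geom}.

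Now $J_N(\y,\hat y_N)\le0$ means that $\hat y_N$ lies in the ball with center $z$ and radius $\gamma\sqrt D$ for every explanation of $\y$. By Helly's theorem, a family of compact convex sets in $\R^m$ has a common point if and only if every $m+1$ of them do. Hence \eqref{eq:problem} holds if and only if $\rho\le\gamma$ for every record and every $m+1$ of its explanations. By \eqref{eq:geom}, this is the stated condition.
\end{proof}

\begin{remark}
For the group $(i,\dots,i)$, an orthogonal change of coordinates decouples the composite system, and $\lambda_N=\lambda_{\max}(H_iP_{N,i}H_i^\top)$ with $P_{N,i}$ the Riccati matrix of model $i$. Thus every $\gamma>\bar\gamma_N$ satisfies the hypothesis $H_iP_{N,i}H_i^\top\prec\gamma^2I$ of \cite[Theorem~1]{KR}. With such a $\gamma$ fixed in advance, the estimator of \cite{KR} for a finite set has gain at most $\gamma$ on all records, without online bisection.
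\end{remark}

The next theorem quantifies what is lost by using smaller groups and finitely many weights. The losses do not depend on the models or on the horizon.

\begin{theorem}\label{thm:groups}
In the setting of Theorem~\ref{thm:main}, let $2\le k\le m+1$.
\begin{enumerate}
\item[(a)] It holds that
\[
\gamma_N^{(k)}\le\bar\gamma_N\le\sqrt{\frac{km}{(k-1)(m+1)}}\;\gamma_N^{(k)} .
\]
For no pair $(k,m)$ can the constant be reduced.
\item[(b)] For an integer $s\ge5$, let $\Theta_{k,s}$ consist of the $\theta\in\Theta_k$ whose entries are multiples of $1/(ks^2)$. Then
\[
\sup_{\bi\in\I^k,\ \theta\in\Theta_{k,s}}\lambda_N(\bi,\theta)\ge(1-4/s)\big(\gamma_N^{(k)}\big)^2 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The inequalities in (a) follow from Theorem~\ref{thm:main}, \eqref{eq:geom} and Lemma~\ref{lem:balls}(b). For sharpness, apply Lemma~\ref{lem:embed} with $d=1$ and $a_i=1$, and let $e_1,\dots,e_{m+1}$ be the vertices of a regular simplex inscribed in the unit sphere. The whole simplex has radius $1$, and any $k$ distinct vertices have squared radius $(k-1)(m+1)/(km)$. Let $\nu\to0$.

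For (b), apply Lemma~\ref{lem:balls}(c) to $k$ explanations of a record. If a resulting weight is zero, then another is at least $2/(ks^2)$. Replace the explanation of weight zero by a copy of that one, and move the weight $1/(ks^2)$ to the copy. This leaves the ratio $\Var_\theta(z)/\sum_j\theta_jD_j$ unchanged. After finitely many such steps $\theta\in\Theta_{k,s}$, and \eqref{eq:ratio} and \eqref{eq:geom} give the claim.
\end{proof}

\begin{remark}
The proofs of Theorem~\ref{thm:main} and of the inequalities in Theorem~\ref{thm:groups} do not use time invariance. They therefore cover switching systems, with one index for each admissible mode sequence. They also cover estimation of any quantity $z=C_ix_N\in\R^q$, such as the state considered in \cite{K23}. For this, keep the filter, replace $\bH$ in \eqref{eq:lambda} by $(U\otimes I_q)\diag(C_{i_j})$, and replace $m$ by $q$ in the two theorems.
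\end{remark}

With one output, only pairs matter. For $0\le\alpha\le1$, the \emph{pair system} $(i,j,\alpha)$ is \eqref{eq:composite} with $k=2$ and
\[
\bH=\begin{bmatrix}\sqrt\alpha\,H_i&-\sqrt{1-\alpha}\,H_j\end{bmatrix},
\]
which corresponds to $\theta=(1-\alpha,\alpha)$. We write $\sigma_{ij}(\alpha)=\bH\bP_N\bH^\top$.

\begin{cor}\label{cor:scalar}
Let $\I$ be finite, $m=1$, $u=0$ and $\hat x_0=0$. Then each $\sigma_{ij}$ is concave and
\[
\bar\gamma_N^2=\max_{i,j}\max_{0\le\alpha\le1}\sigma_{ij}(\alpha).
\]
For each unordered pair, choose a maximizing $\alpha$, feed the record $\y$ to the Kalman filter of the pair system, and call its output prediction $\hat y^{ij}=\hat y^{ji}$. Then the estimator $\hat y_N=\max_i\min_j\hat y^{ij}$ has gain $\bar\gamma_N$.
\end{cor}

\begin{proof}
The formula follows from Theorem~\ref{thm:main} and the continuity of $\sigma_{ij}$. Let $\Sigma_i$ be the covariance of $(\y,z)$ in model $i$ when $x_0,w_t,v_t$ are uncorrelated with covariances $P_0,Q,R$. A linear predictor $\ell^\top\y$ has the squared gain $g_i(\ell)=|(-\ell,1)|^2_{\Sigma_i}$ on model $i$, and $g_i$ is a strictly convex quadratic since $R>0$. The pair system has covariance $\alpha\Sigma_i+(1-\alpha)\Sigma_j$. By the minimum variance property of the Kalman filter,
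\[
\sigma_{ij}(\alpha)=\min_\ell\left\{\alpha g_i(\ell)+(1-\alpha)g_j(\ell)\right\},
\]
and its predictor is the unique minimizer. This shows concavity. By the minimax theorem, the minimizer at a maximizing $\alpha$ satisfies $\max(g_i,g_j)=\max_\alpha\sigma_{ij}(\alpha)\le\bar\gamma_N^2$.

For an explanation with model $i$, we thus have $|\hat y^{ij}-z|\le\bar\gamma_N\sqrt D$ for all $j$. It remains to note that $\min_j\hat y^{ij}\le\hat y_N\le\max_j\hat y^{ji}$.
\end{proof}

\section{COMPUTATIONAL COMPLEXITY}\label{sec:complexity}
In this section $\I$ is finite and all data, including $\gamma$, are rational. The size $L$ of an instance is its bit length plus $N$.

We rely on two known results. First, solvability over $\R$ of $r$ polynomial equations and inequalities of degree at most $d$ in $k$ variables, with integer coefficients of bit length $B$, is decidable in $B^{O(1)}(rd)^{O(k)}$ bit operations \cite{Re}. Second, the \emph{multicolored clique} problem asks whether a graph, whose vertex set $V$ is split into $k$ color classes, has a clique with one vertex of each color. It is NP-hard. Under the exponential time hypothesis (ETH), it cannot be solved in time $f(k)|V|^{o(k)}$ for any computable $f$ \cite[Chapter~14]{Cy}.

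\begin{theorem}\label{thm:complexity}
For finite model sets with rational data, the following hold.
\begin{enumerate}
\item[(a)] Condition \eqref{eq:problem} is decidable in time $L^{O(m)}$.
\item[(b)] For $0<\varepsilon\le1$, the gain $\bar\gamma_N$ can be computed within a factor $1+\varepsilon$ in time $(L/\varepsilon)^{O(1/\varepsilon)}$.
\item[(c)] Deciding \eqref{eq:problem} is coNP-hard. Unless $\mathrm P=\mathrm{NP}$, the time in (b) cannot be improved to $(L/\varepsilon)^{O(1)}$.
\item[(d)] Under ETH, the time in (a) cannot be improved to $f(m)L^{o(m)}$, nor that in (b) to $f(\varepsilon)L^{O(1)}$, for any computable $f$.
\end{enumerate}
Parts (c) and (d) hold even for $u=0$, $\hat x_0=0$, diagonal weights and nilpotent $F_i$.
\end{theorem}

\begin{proof}
(a) Fix a group of size $k\le m+1$. Multiply $u$ and $\hat x_0$ by a new scalar variable $\tau$. Then each $z_j$ is linear, and each $D_j$ is a quadratic form, in $\tau$, $\y$ and the $k$ state trajectories. Let $M(\theta)$ be the matrix of the form
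\[
\gamma^2\sum_j\theta_jD_j-\Var_\theta(z).
\]
A quadratic form is nonnegative on the hyperplane $\tau=1$ only if it is nonnegative everywhere. By \eqref{eq:ratio}, $\lambda_N(\bi,\theta)\le\gamma^2$ is therefore equivalent to $M(\theta)\succeq0$. This in turn holds exactly when all coefficients of $t\mapsto\det(tI+M(\theta))$ are nonnegative.

The matrix $M(\theta)$ has order $L^{O(1)}$, and its entries are rational polynomials of degree at most two in $\theta$. The coefficients are thus polynomials of degree and coefficient length $L^{O(1)}$ in $k$ variables, and interpolation finds them in time $L^{O(k)}$. By \cite{Re}, we can decide in time $L^{O(k)}$ whether one of them is negative somewhere on $\Theta_k$. There are at most $L^k$ groups. Take $k=m+1$ and apply Theorem~\ref{thm:main}.

(b) Take $k=\min\{m+1,\lceil1/\varepsilon\rceil+1\}$ and $s=\lceil8/\varepsilon\rceil$. Let $\Lambda$ be the maximum of $\lambda_N$ over $\I^k\times\Theta_{k,s}$, a set with at most $(Lks^2)^k$ elements. Theorem~\ref{thm:groups} gives $\Lambda\le\bar\gamma_N^2\le(1+\varepsilon)^2\Lambda$. Each $\lambda_N$ is the supremum of a ratio of two rational positive semidefinite forms. Comparing their kernels shows whether it is infinite. If it is finite, it is the largest eigenvalue of a rational matrix and can be found to any relative accuracy in polynomial time. Reducing $\varepsilon$ by a constant factor absorbs this last error.

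(c), (d) Suppose we are given $m\ge2$ nonempty classes of vectors in $\{0,1\}^{d-1}$, each vector with exactly $h\ge1$ ones. Choose one vector from each class, and let the integer $T$ be the largest possible squared norm of their sum. We show that $\bar\gamma_N$ reveals $T$.

Let the $b_i$ be the given vectors divided by $h$, and set
\[
\eta=\frac1{10m^2h},\qquad \Delta=\Big(\frac{\eta}{mh}\Big)^2,\qquad \nu=\frac{\Delta}{6500\,d^3}.
\]
Define $a_i$, $e_i$, $\beta$ and $\varrho$ as in Lemma~\ref{lem:radius}. Then $\eta^2\beta^2=\Delta T$ and $10m\eta^4\le\Delta/10$. Build the models of Lemma~\ref{lem:embed} from $a_i$, $e_i$ and $\nu$. Helly's theorem gives $\varrho_{m+1}=\varrho\le2$, and hence
\[
0\le\bar\gamma_N^2-\varrho^2\le5\cdot65\,d^3\nu=\Delta/20 .
\]
Together with Lemma~\ref{lem:radius}, this yields
\begin{equation}\label{eq:gap}
1+\Delta T\le\frac m{m-1}\,\bar\gamma_N^2\le1+\Delta\Big(T+\frac15\Big).
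\end{equation}
The instance has polynomial size. For an integer $1\le T_0\le m^2h$, choose a rational $\gamma$ of polynomial bit length such that $\frac m{m-1}\gamma^2$ lies strictly between $1+\Delta(T_0-\frac45)$ and $1+\Delta T_0$. Then \eqref{eq:problem} holds if and only if $T<T_0$. Moreover, by \eqref{eq:gap}, knowing $\bar\gamma_N$ within a factor $1+\Delta/100$ determines $T$.

We now encode multicolored clique with $k\ge3$ colors in two ways. We may assume that every two color classes are joined by an edge.

In the first encoding, $m=k$ and the classes are the colors. A vertex is represented by the indicator of its incident edges, padded with coordinates of its own so that it has $h=|V|$ ones. The squared norm of the sum is $kh$ plus twice the number of edges among the chosen vertices. A clique exists if and only if $T\ge kh+k(k-1)$. Since $1/\Delta$ is polynomial in $|V|$, this proves (c) and the first claim of (d).

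In the second encoding, there are $m=\binom k2$ classes, each consisting of the edges between two given colors. An edge is represented by the indicator of its endpoints, so $h=2$. The squared norm of the sum is the sum of the squared degrees in the chosen subgraph. Within each color the degrees add up to $k-1$. Thus $T\ge k(k-1)^2$ if and only if the edges can be chosen to meet each color in a single vertex, that is, to form a clique. Here $\Delta$ depends only on $k$, which proves the second claim of (d).
\end{proof}

\section{STATIONARY SOLUTION}\label{sec:stationary}
For a model with one output, let $\chi_i$ be the monic polynomial of least degree with $H_i\chi_i(F_i)=0$, and define on the unit circle
\[
S_i(\zeta)=R+H_i(\zeta I-F_i)^{-1}Q(\bar\zeta I-F_i^\top)^{-1}H_i^\top .
\]
The following theorem needs neither stability nor detectability.

\begin{theorem}\label{thm:limit}
Let $\I$ be finite, $u=0$ and $\hat x_0=0$. Then each $\lambda_N(\bi,\theta)$ has a limit $\lambda_\infty(\bi,\theta)$, given by the algebraic Riccati equation of the observable part of the composite system, and
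\[
\bar\gamma_\infty^2:=\lim_{N\to\infty}\bar\gamma_N^2=\sup_{\bi\in\I^{m+1},\ \theta\in\Theta_{m+1}}\lambda_\infty(\bi,\theta)<\infty .
\]
If $m=1$ and $\chi_{ij}$ is the least common multiple of $\chi_i$ and $\chi_j$, then
\begin{equation}\label{eq:szego}
R+\bar\gamma_\infty^2=\max_{i,j}\ \sup_{0<\alpha<1}\ \M(\chi_{ij})^2\exp\big\langle\log\big(\alpha S_i+(1-\alpha)S_j\big)\big\rangle .
\end{equation}
\end{theorem}

\begin{proof}
Let $\Pi$ be a matrix of full row rank whose kernel is the unobservable subspace of $(\bF,\bH)$. Then $\Pi\bF=F_o\Pi$ and $\bH=H_o\Pi$ for an observable pair $(F_o,H_o)$. The matrices $\Pi\bP_t\Pi^\top$ obey the Riccati recursion of this pair, with the weights $\Pi\bQ\Pi^\top\succ0$ and $\bR$. For an observable pair with positive definite weights, the recursion converges to the stabilizing solution $P_o$ of the algebraic Riccati equation \cite[Chapter~4]{AM}. Hence $\lambda_N\to\lambda_\infty=\lambda_{\max}(H_oP_oH_o^\top)$, with $\lambda_\infty=0$ if $\bH=0$.

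Theorems~\ref{thm:main} and~\ref{thm:groups}(b) now give, for every $s\ge5$,
\[
\sup\lambda_\infty\le\liminf_N\bar\gamma_N^2\le\limsup_N\bar\gamma_N^2
\le\frac1{1-4/s}\max_{\I^{m+1}\times\Theta_{m+1,s}}\lambda_\infty .
\]
The maximum is over a finite set, so all these quantities are finite. Letting $s\to\infty$ proves the first assertion.

Let $m=1$ and consider the pair system $(i,j,\alpha)$ with $0<\alpha<1$. The characteristic polynomial of $F_o$ is the monic polynomial $\chi$ of least degree with $\bH\chi(\bF)=0$, which is $\chi_{ij}$. Let $\psi$ be the characteristic polynomial of the stationary filter. It has the same degree, and its zeros lie in the open unit disc. The spectral factorization associated with the algebraic Riccati equation reads
\begin{equation}\label{eq:factor}
|\chi_{ij}|^2\big(\alpha S_i+(1-\alpha)S_j\big)=(R+\lambda_\infty)|\psi|^2,\qquad|\zeta|=1 .
\end{equation}
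Take the mean of the logarithm and use $\M(\psi)=1$ to obtain \eqref{eq:szego}.
\end{proof}

Formula \eqref{eq:szego} lets us compare $\bar\gamma_\infty$ with the gain of an estimator that knows the model. Let $\gamma_i$ be the limiting gain for the singleton $\{i\}$, so that
\[
R+\gamma_i^2=\M(\chi_i)^2\exp\langle\log S_i\rangle,
\]
and let $\gk=\max_i\gamma_i$. With Catalan's constant $\mathsf C=0.9159\ldots$, put $\kappa=e^{4\mathsf C/\pi}=3.2099\ldots$.

\begin{theorem}\label{thm:price}
Let $\I$ be finite, $m=1$, $u=0$ and $\hat x_0=0$.
\begin{enumerate}
\item[(a)] It holds that $\bar\gamma_\infty^2\le2\gk^2+\gk^4/R$. Equality is approached by pairs of first-order models.
\item[(b)] If the eigenvalues of all $F_i$ lie in the closed unit disc, then
\[
\bar\gamma_\infty\le\sqrt2\,\kappa^n\gk .
\]
For every $n\ge1$, there are two such models and weights with $\bar\gamma_\infty\ge0.39\,\kappa^n\gk>0$.
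\end{enumerate}
\end{theorem}

\begin{proof}
(a) Since $S_i,S_j\ge R$, we have $\alpha S_i+(1-\alpha)S_j\le S_iS_j/R$. Also $\M(\chi_{ij})\le\M(\chi_i)\M(\chi_j)$. So \eqref{eq:szego} gives $R+\bar\gamma_\infty^2\le(R+\gk^2)^2/R$, which is the claim. For the models $F=\pm f$, $H=1$ with any $f>1$, letting $Q\to0$ gives $R+\gk^2\to Rf^2$ and $R+\bar\gamma_\infty^2\to Rf^4$.

(b) By \eqref{eq:factor} with $j=i$, we have $|\chi_i|^2S_i=(R+\gamma_i^2)|\psi_i|^2$, where $\psi_i$ is monic and stable with the same degree as $\chi_i$. The polynomials $f=\psi_i\chi_{ij}/\chi_i$ and $g=\psi_j\chi_{ij}/\chi_j$ are monic, have the same degree, at most $2n$, and have all zeros in the closed unit disc. Moreover,
\[
|\chi_{ij}|^2\big(\alpha S_i+(1-\alpha)S_j\big)\le(R+\gk^2)\max(|f|,|g|)^2 .
\]
Lemma~\ref{lem:mahler} and \eqref{eq:szego} give $R+\bar\gamma_\infty^2\le\kappa^{2n}(R+\gk^2)$. This proves the upper bound when $\gk^2\ge R$. Otherwise (a) gives $\bar\gamma_\infty^2\le3\gk^2$, which is stronger.

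For the lower bound, let $(F,B,H)$ be a minimal realization of $(\zeta+1)^{n-1}/(\zeta-1)^n$. Take the models $(\pm F,H)$ with $Q=BB^\top+\varepsilon I$ and $R=\varepsilon$. As $\varepsilon\downarrow0$, their spectra decrease to
\[
\Phi_\pm=\frac{|\zeta\pm1|^{2n-2}}{|\zeta\mp1|^{2n}}=\frac{|\zeta\pm1|^{4n-2}}{|\zeta^2-1|^{2n}} .
\]
Since $\langle\log\Phi_\pm\rangle=0$, monotone convergence gives $\gk\to1$. On the other hand, \eqref{eq:szego} with $\alpha=1/2$ and the equality case of Lemma~\ref{lem:mahler} give
\[
\varepsilon+\bar\gamma_\infty^2\ge\tfrac12\exp\langle\log\max(\Phi_+,\Phi_-)\rangle=\tfrac12\kappa^{2n-1}.
\]
As $(2\kappa)^{-1/2}>0.39$, any sufficiently small $\varepsilon$ will do.
\end{proof}

\begin{remark}
Part (b) has no analogue for two outputs. Take $n=m=2$, $P_0=Q=R=I$, $H=\mu I$ and $F=\pm\left[\begin{smallmatrix}0&\mu\\0&0\end{smallmatrix}\right]$ with $\mu>0$. If the model is known, the predictor $Fy_{N-1}$ has gain at most $\sqrt2\mu$. If it is not, a unit disturbance that produces $x_{N-1}=(0,1)$ gives the same record in both models and the outputs $(\pm\mu^2,0)$. Hence $\bar\gamma_N\ge\mu^2$.
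\end{remark}

\section{EXAMPLE}\label{sec:example}
We return to the example of \cite{KR}, in which
\[
x_{t+1}=\pm x_t+w_t,\qquad y_t=x_t+v_t,\qquad P_0=Q=R=1,
\]
and we take $\hat x_0=0$. Multiplying all signals by $(-1)^t$ exchanges the two models, so $\sigma_{+-}(\alpha)=\sigma_{+-}(1-\alpha)$. By Corollary~\ref{cor:scalar}, the maximum is attained at $\alpha=1/2$. In the coordinates $(\xi^1\mp\xi^2)/\sqrt2$, the pair system swaps its two states at each step and measures the first. Its Riccati matrix stays diagonal, and we find
\[
\bar\gamma_0^2=1,\qquad\bar\gamma_1^2=2,\qquad
\bar\gamma_{N+2}^2=2+\frac{\bar\gamma_N^2}{1+\bar\gamma_N^2}.
\]
The squared gains with and without knowledge of the model are as follows.
\begin{center}
\begin{tabular}{lcccccc}
\toprule
$N$&1&2&3&4&5&$\infty$\\
\midrule
Model unknown&$2$&$5/2$&$8/3$&$19/7$&$30/11$&$1+\sqrt3$\\
Model known&$3/2$&$8/5$&$21/13$&$55/34$&$144/89$&$(1+\sqrt5)/2$\\
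\bottomrule
\end{tabular}
\end{center}
For the record simulated in \cite{KR}, the gain certified at $N=5$ was $1.51$. The exact worst case over all records is $\sqrt{30/11}\approx1.651$. The gain $\sqrt{1+\sqrt3}\approx1.653$ can be promised at every horizon, and no smaller number can.

\section{CONCLUSIONS}\label{sec:conclusions}
The gain that a multiple-model predictor can guarantee in advance is determined by Kalman filters for groups of $m+1$ models. This answers the question raised in \cite{KR}, for infinite model sets as well. For finite sets with rational data, the resulting test takes polynomial time when $m$ is fixed, and under ETH its exponent has the optimal order.

We have considered only the error at a single time, not the sum of errors over time. Within this setting, we do not know whether the exponent $O(1/\varepsilon)$ in Theorem~\ref{thm:complexity}(b) has the optimal order, or what the best constant in front of $\kappa^n$ is in Theorem~\ref{thm:price}(b).

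\section*{APPENDIX --- SUPPORTING LEMMATA}

\begin{lemma}\label{lem:balls}
Let $z_1,\dots,z_\ell\in\R^m$ and $D_1,\dots,D_\ell\ge0$. Let $\rho\in[0,\infty]$ be the smallest $\gamma$ for which the balls with centers $z_j$ and radii $\gamma\sqrt{D_j}$ have a common point. Put $\phi(\theta)=\Var_\theta(z)/\sum_j\theta_jD_j$.
\begin{enumerate}
\item[(a)] $\rho^2=\sup_{\theta\in\Theta_\ell}\phi(\theta)$.
\item[(b)] For $2\le k\le\ell$, some $k$ of the balls have a corresponding value $\rho'$ with
\[
\rho'^2\ge\frac{(k-1)\ell}{k(\ell-1)}\,\rho^2 .
\]
\item[(c)] For every integer $s\ge5$, there are nonnegative multiples $\theta_j$ of $1/(\ell s^2)$ that sum to one and satisfy $\phi(\theta)\ge(1-4/s)\rho^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
If each $D_j$ is replaced by $D_j+\varepsilon$ and $\varepsilon\downarrow0$, then $\phi(\theta)$ increases to its original value. By compactness of the balls, so do $\rho$ and $\rho'$. Since (b) and (c) involve finitely many choices, we may assume that all $D_j>0$.

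Place the origin at a minimizer of $c\mapsto\max_j|c-z_j|^2/D_j$. Then
\[
\Var_\theta(z)\le\sum_j\theta_j|z_j|^2\le\rho^2\sum_j\theta_jD_j,
\]
so $\phi\le\rho^2$, and we may assume $\rho>0$. Call $j$ \emph{active} if $|z_j|^2=\rho^2D_j$. The origin lies in the convex hull of the active points, since otherwise a small move would bring it closer to all of them. So there are weights $\theta^\star$ on the active indices with $\sum_j\theta_j^\star z_j=0$. For all weights on the active indices,
\begin{equation}\label{eq:active}
\phi(\theta)=\rho^2\left(1-\frac{|\sum_j\theta_jz_j|^2}{\sum_j\theta_j|z_j|^2}\right).
\end{equation}

(a) We have $\phi(\theta^\star)=\rho^2$, and $\phi$ is continuous on the closed simplex.

(b) Put $e_j=z_j/|z_j|$ for active $j$. For a set $A$ of active indices, let $p_A=\sum_{j\in A}\alpha_je_j$ be the point of least norm in the convex hull of $\{e_j:j\in A\}$. For the full active set, $p_A=0$. We claim that a set $A$ of size $r\ge3$ has a subset $A'$ of size $r-1$ with
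\begin{equation}\label{eq:drop}
1-|p_{A'}|^2\ge\frac{r(r-2)}{(r-1)^2}\left(1-|p_A|^2\right).
\end{equation}
If some $\alpha_j=0$, remove that index. Otherwise $e_j-p_A$ is orthogonal to $p_A$ for every $j\in A$, and $|e_j-p_A|^2=1-|p_A|^2$. Remove an index with $\alpha_j\le1/r$. The remaining hull contains
\[
p_A-\frac{\alpha_j}{1-\alpha_j}(e_j-p_A),
\]
whose squared norm is at most $|p_A|^2+(1-|p_A|^2)/(r-1)^2$. This proves \eqref{eq:drop}.

Repeating the step gives a set $A$ of size at most $k$ with
\[
1-|p_A|^2\ge\prod_{r=k+1}^\ell\frac{r(r-2)}{(r-1)^2}=\frac{(k-1)\ell}{k(\ell-1)} .
\]
Choose $\theta_j$ proportional to $\alpha_j/|z_j|$ on $A$. By the Cauchy--Schwarz inequality, the fraction in \eqref{eq:active} is
\[
\frac{|p_A|^2}{\big(\sum_j\alpha_j/|z_j|\big)\big(\sum_j\alpha_j|z_j|\big)}\le|p_A|^2 .
\]
Any $k$ balls that include those indexed by $A$ have $\rho'^2\ge\phi(\theta)$, and (b) follows.

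(c) Scale so that the longest active $z_j$ has length one. Suppose first that some active point has length at most $1/s$. Give it the weight $1-1/s$, and give a longest one the weight $1/s$. The fraction in \eqref{eq:active} is then at most $(2/s)^2/(1/s)=4/s$.

Otherwise, round each entry of $\theta^\star$ up or down to a multiple of $1/(\ell s^2)$, keeping the sum equal to one and the zero entries at zero. Then $|\sum_j\theta_jz_j|\le s^{-2}$ and $\sum_j\theta_j|z_j|^2\ge s^{-2}$, so the fraction is at most $s^{-2}$.
\end{proof}

\begin{lemma}\label{lem:embed}
Let $\I$ be finite, let $e_i\in\R^m$ be unit vectors, and let $a_i\in\R^d$ satisfy $|a_i|\le2$. Let $Z$ be the shift $(x_1,\dots,x_d)\mapsto(x_2,\dots,x_d,0)$. Let $f_1,\dots,f_d$ be the standard basis of $\R^d$, and let $g$ be the first standard basis vector of $\R^m$. For $\nu>0$, define
\[
\begin{gathered}
F_i=\begin{bmatrix}Z&0\\f_da_i^\top&Z\end{bmatrix},\qquad
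H_i=\begin{bmatrix}gf_1^\top&e_if_1^\top\end{bmatrix},\\
P_0=\diag(I_d,\nu^2I_d),\qquad Q=\nu^2I_{2d},\qquad R=\nu^2I_m,
\end{gathered}
\]
and take $N=d$, $u=0$ and $\hat x_0=0$. Then, for all $k\ge2$,
\[
\varrho_k\le\gamma_N^{(k)}\le\varrho_k+65\,d^3\nu,\qquad
\varrho_k:=\max_{|x|=1}\ \max_{\bi\in\I^k}\ \rad\{e_{i_j}a_{i_j}^\top x:1\le j\le k\}.
\]
\end{lemma}

\begin{proof}
Start from the state $(x,0)$ with $w=0$ and $v=0$. Every model produces the record $y_t=g\,f_{t+1}^\top x$, $0\le t<d$, with energy $|x|^2$, and model $i$ has the output $z=e_ia_i^\top x$. The lower bound follows from \eqref{eq:geom}.

Now take any explanation, with energy $D$, and let $x$ be the first half of its initial state. Then $|x|\le\sqrt D$. The second half of the initial state, each $w_t$ and each $v_t$ have norm at most $\nu\sqrt D$. We have $\|H_i\|\le2$ and $\|F_i^t\|\le1+2t\le3d$ for $t\le d$. So $z$ and each $y_t$ differ from the values above by at most
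\[
\big(1+6d(d+1)\big)\nu\sqrt D\le13\,d^2\nu\sqrt D .
\]
The vector $\tilde x=(g^\top y_t)_{t=0}^{d-1}$ depends only on the record and satisfies $|\tilde x-x|\le13\,d^3\nu\sqrt D$.

Given $k$ explanations of one record, let $c$ be the center of the smallest ball containing the points $e_{i_j}a_{i_j}^\top\tilde x$. Since $\varrho_k\le2$, each of the explanations satisfies
\[
|c-z|\le\varrho_k|\tilde x|+2|\tilde x-x|+13\,d^2\nu\sqrt D\le(\varrho_k+65\,d^3\nu)\sqrt D .
\]
The upper bound follows from \eqref{eq:geom}.
\end{proof}

\begin{lemma}\label{lem:radius}
Let finitely many vectors $b_i\in\R^{d-1}$ with $|b_i|\le1$ be divided into nonempty classes $1,\dots,m$, where $m\ge2$. Let $\beta$ be the largest norm of an average of $m$ vectors, one from each class. For $0<\eta\le1/(10m^2)$, put $a_i=(1,\eta b_i)$, and let $e_i$ be the standard basis vector of $\R^m$ indexed by the class of $i$. Then $\varrho=\max_{|x|=1}\rad\{e_ia_i^\top x\}_i$ satisfies
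\[
1+\eta^2\beta^2\le\frac m{m-1}\varrho^2\le1+\eta^2\beta^2+10m\eta^4 .
\]
\end{lemma}

\begin{proof}
Write $x=(\tau,\xi)$ with $\tau^2+|\xi|^2=1$, and put $t_i=a_i^\top x=\tau+\eta b_i^\top\xi$. By Lemma~\ref{lem:balls}(a) with all $D_j=1$, the squared radius at $x$ is
\begin{equation}\label{eq:rad}
r^2=\max_\theta\Big\{\sum_i\theta_it_i^2-\sum_{c=1}^m\Big(\sum_{i\in c}\theta_it_i\Big)^2\Big\},
\end{equation}
with $\theta$ in the closed simplex.

For the lower bound, put equal weights on $m$ vectors, one from each class, whose average $\bar b$ has norm $\beta$. This gives $r^2\ge\frac{m-1}m(\tau+\eta\bar b^\top\xi)^2$. Choose $x$ proportional to $(1,\eta\bar b)$.

For the upper bound, we may assume $\tau\ge0$. If $\tau\le1/2$, then $r^2\le(1/2+\eta)^2\le(m-1)/m$, and there is nothing to prove. Otherwise all $t_i\ge\tau/2>0$. Let $T_c$ be the largest $t_i$ in class $c$, and define $\delta_c$ by
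\[
\sum_{i\in c}\theta_it_i=T_c\Big(\frac1m+\delta_c\Big).
\]
Then $\sum_c\delta_c\le0$. Since $t_i^2\le T_ct_i$ in class $c$, the expression in \eqref{eq:rad} is at most
\begin{align*}
&\sum_cT_c^2\Big(\frac{m-1}{m^2}+\Big(1-\frac2m\Big)\delta_c-\delta_c^2\Big)\\
&\qquad\le\frac{m-1}{m^2}\sum_cT_c^2+\sum_c\Big(\Big(1-\frac2m\Big)(T_c^2-\tau^2)\delta_c-T_c^2\delta_c^2\Big)\\
&\qquad\le\frac{m-1}{m^2}\sum_cT_c^2+\sum_c\frac{(T_c^2-\tau^2)^2}{4T_c^2}.
\end{align*}
As $|T_c-\tau|\le\eta|\xi|$ and $\tau\le2T_c$, the last sum is at most $\frac94m\eta^2|\xi|^2$. Expanding the squares and using the definition of $\beta$ gives
\[
\frac1m\sum_cT_c^2\le1-|\xi|^2+2\eta\beta|\xi|+\eta^2|\xi|^2 .
\]
Since $m/(m-1)\le2$ and $1+\frac92m\le5m$, we conclude that
\[
\frac m{m-1}r^2\le1+2\eta\beta|\xi|-(1-5m\eta^2)|\xi|^2\le1+\frac{\eta^2\beta^2}{1-5m\eta^2}.
\]
The claim follows from $5m\eta^2\le1/2$ and $\beta\le1$.
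\end{proof}

\begin{lemma}\label{lem:mahler}
Let $f$ and $g$ be monic polynomials of degree $\ell$ with all zeros in the closed unit disc. Then
\[
\langle\log\max(|f|,|g|)\rangle\le2\mathsf C\ell/\pi,
\]
with equality for $f=(\zeta-1)^\ell$ and $g=(\zeta+1)^\ell$.
\end{lemma}

\begin{proof}
If the zeros are $a_j$ and $b_j$, then $\max(|f|,|g|)\le\prod_j\max(|\zeta-a_j|,|\zeta-b_j|)$. So it suffices to treat $\ell=1$. For $|a|<1$ and $|\zeta|=1$, the number $\log|\zeta-a|$ is the average of $\log|\zeta-a'|$ over $|a'|=1$ with respect to the Poisson kernel at $a$. A maximum of averages is at most the average of the maxima, so we may assume that both zeros lie on the circle.

After a rotation, the zeros are $e^{\pm\mathrm i\varphi}$ with $0\le\varphi\le\pi$. On the upper half of the circle, $e^{-\mathrm i\varphi}$ is the more distant one. By symmetry, the mean equals
\[
\frac1\pi\int_\varphi^{\varphi+\pi}\log\Big(2\sin\frac t2\Big)\,dt .
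\]
The integrand is symmetric about $\pi$ and increases on $(0,\pi)$. The integral is therefore largest at $\varphi=\pi/2$, where the zeros are antipodal. There the mean is $\frac2\pi\int_{\pi/2}^\pi\log(2\sin\frac t2)\,dt=2\mathsf C/\pi$.
\end{proof}

\end{document}
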